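# Exact Reliability of Linear Best Feasible Arm Identification with Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Bian and Tan (2025) identified the optimal rate $\Gamma$ at which the posterior probability of missing the best feasible arm decays along typical sample paths. That rate does not say how likely an experiment is to fall short, and it can exceed the frequentist error exponent by an arbitrary factor. We study the corresponding large deviations. Our first result characterizes exactly which exponents adaptive procedures can achieve, jointly over all instances, for all moments of the doubt left at the end of the budget. Doubt may be reported through posterior probabilities or e-values. When optimal designs are almost everywhere unique, as they are for $K$-armed bandits and for almost every training set, it follows that one procedure is **uniformly best among all procedures that attain $\Gamma$**. The procedure tracks the optimal design at an online gradient descent iterate instead of the posterior mean. For the ordinary posterior error, it attains the exact optimal exponent of all low-order moments at almost every instance and, wherever $\nabla\Gamma\ne0$, the exact optimal tail exponent above a critical rate.

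## 1 Introduction

A trial that looks for the most effective treatment within a toxicity limit is usually run once, on a budget fixed in advance. Its designer needs to know how convincing the result will typically be, and also how likely it is to be much less convincing than planned. Best feasible arm identification models such trials. Every pull reveals a noisy reward and a noisy cost, and the target is the most rewarding arm whose mean cost is below a threshold. Existing theory measures performance in two different ways.

### 1.1 Posterior Exponents

The first measure, due to Russo (2016), is the almost sure decay rate of the posterior probability of a wrong answer. For constrained linear bandits, Bian and Tan (2025) express the best rate $\Gamma$ as a max–min design problem and propose the algorithm BLFAIPS to attain it. This is a law of large numbers. It ignores all events of vanishing probability, so it cannot distinguish between two rules that attain $\Gamma$.

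### 1.2 Frequentist Exponents

The second measure averages over the data, and rare events determine it. Its natural converse is a *one-shot game*. The learner commits to a design for each instance $q$, and nature then makes the data resemble some $q$ (Komiyama et al., 2022). The obstacle to matching this converse is that the data can resemble different instances at different times, after samples have already been spent.

We study the moments of the final doubt. As their order tends to zero they recover the first measure, while the first moment of the posterior error is the frequentist error probability of recommending by posterior sampling. We show that the one-shot game is exact for the best achievable moments.

### 1.3 Related Work

**Typical rates.** Playing the max–min design at an estimate goes back to Chernoff (1959), and underlies Track-and-Stop (Garivier and Kaufmann, 2016). Li et al. (2024) obtained the posterior exponent for unconstrained linear bandits. Degenne and Serré (2026) determine optimal growth rates of evidence under adaptive sampling in general models. These results concern almost sure or expected-logarithm growth.

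**Error exponents.** No algorithm matches the best static design on all instances (Degenne, 2023; Goldberger, 2026). Komiyama et al. (2025) attain half of the one-shot bound for the error probability of $K$-armed bandits. Li and Wan (2026) characterize when tracking a prescribed allocation forces a zero error exponent. These last two papers are the closest to ours. They give a constant-factor guarantee and a positivity criterion, respectively, whereas we obtain exact exponents for the strength of the evidence.

**Tools.** Our converse uses the standard change of measure (Kaufmann et al., 2016). The algorithm combines plug-in likelihood ratios (Wasserman et al., 2020) with online gradient descent (Zinkevich, 2003). It is inspired by the principle of responding to a calibrated forecast (Foster and Vohra, 1997). Power moments of e-values appear in Larsson et al. (2025) for a fixed experiment and a known alternative. The terms *reliability* and *critical rate* come from channel coding (Gallager, 1965).

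### 1.4 Main Contributions

1. We characterize all achievable moment exponents of the doubt, simultaneously over instances and orders (Theorems 4.1 and 4.2).
2. We show that a single procedure is uniformly best among those attaining $\Gamma$, and we give its exponent by a finite-dimensional formula (Corollary 4.3).
3. For the ordinary posterior, we obtain exact optimal exponents for low-order moments and for tails above a critical rate (Theorem 4.4).
4. We show that near $\Gamma$ this procedure can have $K$ times the tail exponent of the best static design. We also show that $\Gamma$ fails to be the frequentist error exponent already with two arms (Section 6).

For the probability that a forced recommendation is wrong, our bounds match only within a factor of two.

## 2 Problem Setup

Let $\mathcal X,\mathcal Z\subset\mathbb R^d$ be finite training and testing sets. An instance is a matrix $\theta=(\theta^{\rm r},\theta^{\rm c})\in\mathbb R^{d\times2}$. Pulling $X_t\in\mathcal X$ reveals the reward–cost pair
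$$Y_t=\theta^\top X_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,I_2)\ \text{independently}.$$
Known unequal variances reduce to this case by rescaling.

The *answer* $z^*(\theta)$ maximizes $\langle\theta^{\rm r},z\rangle$ over $z\in\mathcal Z$ with $\langle\theta^{\rm c},z\rangle\le\tau$. It equals $\bot$ if no arm is feasible. Let $\mathcal G$ be the set of *tie-free* instances, whose mean rewards on $\mathcal Z$ are distinct and whose mean costs differ from $\tau$. Let $\mathcal A=z^*(\mathcal G)$, and let $\mathrm{Alt}(\theta)$ be the closure of $\{\lambda\in\mathcal G:z^*(\lambda)\ne z^*(\theta)\}$.

**Assumption 2.1.** Both $\mathcal X$ and $\mathcal Z$ span $\mathbb R^d$, and $0\notin\mathcal Z$.

This is assumed throughout, so $\mathcal G$ is open and has full measure. For $w\in\mathbb R_{\ge0}^{\mathcal X}$ and $\theta\in\mathcal G$, define
$$D_w(q,\lambda)=\frac12\sum_xw_x|(q-\lambda)^\top x|^2,\qquad g_\theta(w,q)=\inf_{\lambda\in\mathrm{Alt}(\theta)}D_w(q,\lambda).$$
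The rate of Bian and Tan is $\Gamma(\theta)=\max_{w\in\Delta_{\mathcal X}}g_\theta(w,\theta)$, where $\Delta_{\mathcal X}$ is the probability simplex. Its maximizers are the *optimal designs* for $\theta$. A *design map* is a Borel function $\omega:\mathbb R^{d\times2}\to\Delta_{\mathcal X}$. It is *optimal* if $\omega(q)$ is an optimal design for every $q\in\mathcal G$.

**Assumption 2.2** (used only where stated). Almost every instance has a unique optimal design.

Appendix E proves this for $K$-armed bandits, and for almost every $\mathcal X$ given any $\mathcal Z$.

**Efficiency.** A sampling rule makes at most $T$ pulls. It may be randomized and may depend on $T$. Let $\Pi_T$ be the posterior under the standard Gaussian prior $\Pi_0$, and let $\rho_T=\Pi_T(\mathrm{Alt}(\theta))$ be the *posterior error*. The rule is *efficient* if $-T^{-1}\log\rho_T\to\Gamma(\theta)$ in $\mathbb P_\theta$-probability for every $\theta\in\mathcal G$.

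**Doubt.** A *procedure* is a sampling rule that also reports a number $p_T(z)>0$ for each $z\in\mathcal A$. A small value is evidence against $z$. The procedure is *valid* if, for every closed ball $\mathcal B\subset\mathcal G$ of instances with answer $z$,
$$\sup_T\int_{\mathcal B}\mathbb E_\lambda[1/p_T(z)]\,d\lambda<\infty .$$
Its *doubt* at $\theta$ is $R_T=\sum_{z\ne z^*(\theta)}p_T(z)$.

Validity covers frequentist and Bayesian reports. It holds if $1/p_T(z)$ is an e-value, meaning that its mean is at most one whenever the answer is $z$. It also holds if $p_T(z)$ is the posterior probability of $z$, because $\int_{\mathcal B}\mathbb E_\lambda[1/\Pi_T(\mathcal B)]\,\Pi_0(d\lambda)=1$. In that case $R_T=\rho_T$.

**Notations.** Matrices carry the Frobenius norm and inner product. We write $N=|\mathcal X|$, $L=\max_x\|x\|$ and $A(w)=\sum_xw_xxx^\top$. The smallest eigenvalue of $\sum_xxx^\top$ is $\kappa>0$. Essential infima refer to Lebesgue measure. Constants in $O(\cdot)$ do not depend on $T$ or on the data.

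## 3 Gradient Forecast Tracking (GFT)

**Algorithm 1: GFT($\omega$)**

*Input:* budget $T$ and design map $\omega$.

1. Set $b=\lceil T^{1/3}\rceil$, $m=\lceil\log T\rceil$, $B=b+N(m+1)$ and $J=\lfloor T/B\rfloor$.
2. Draw the forecast $q_1$ uniformly from the unit ball of $\mathbb R^{d\times2}$.
3. For batches $k=1,\dots,J$:
   - Pull each $x\in\mathcal X$ exactly $n_{k,x}=\lceil b\,\omega_x(q_k)\rceil+m$ times.
   - For these pulls, compute the residuals $e_t=Y_t-q_k^\top X_t$ and $G_k=\sum_tX_te_t^\top$.
   - Set $q_{k+1}=q_k+G_k/b^2$.
4. Summing over all pulls, set $\ell(\lambda)=\frac12\sum_t\big(|Y_t-\lambda^\top X_t|^2-|e_t|^2\big)$.
5. Report $p_T(z)=\sup\{e^{-\ell(\lambda)}:\lambda\in\mathcal G,\ z^*(\lambda)=z\}$. Recommend the most frequent answer $\hat z$ among $z^*(q_1),\dots,z^*(q_J)$.

**Sampling.** A batch has at most $B$ pulls, so the budget is respected. Moreover $Jb=T-O(T^{2/3}\log T)$, so almost all pulls follow $\omega$.

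**Evidence.** The statistic $\ell(\lambda)$ is the log-likelihood ratio of the forecasts against $\lambda$. Each forecast is fixed before its batch is observed, which makes $e^{\ell(\lambda)}$ an e-value.

**Novelty of the algorithm.** The posterior mean has step size of order $1/t$, so it lags when the data change character midway. Our forecast uses the much larger step $T^{-2/3}$. Its regret bound for *linear* losses lets us analyze each batch as if its data had mean exactly $q_k$, the point at which its design was chosen. The one-shot bound then applies batch by batch.

## 4 Theoretical Guarantees

For a design map $\omega$, an instance $\theta\in\mathcal G$ and an order $s>0$, define
$$F_\omega(\theta,s)=\operatorname*{ess\,inf}_q\Big\{D_{\omega(q)}(q,\theta)+s\,g_\theta(\omega(q),q)\Big\}.$$
The first term is the cost of making the data resemble $q$. The second is the evidence that such data still give against wrong answers.

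Under Assumption 2.2, the optimal map $\omega^*$ is unique up to null sets. Put $\Gamma_\theta(q)=\Gamma(q)\mathbf 1\{z^*(q)=z^*(\theta)\}$ and
$$F(\theta,s)=F_{\omega^*}(\theta,s)=\operatorname*{ess\,inf}_q\big\{D_{\omega^*(q)}(q,\theta)+s\Gamma_\theta(q)\big\},$$
$$E(\theta,r)=\operatorname*{ess\,inf}_{q:\ \Gamma_\theta(q)<r}D_{\omega^*(q)}(q,\theta),\qquad E_0(\theta)=\operatorname*{ess\,inf}_{q:\ z^*(q)\ne z^*(\theta)}D_{\omega^*(q)}(q,\theta).$$

### 4.1 Lower Bound

**Theorem 4.1.** *Consider any valid procedure.*

*(a) There is one design map $\omega$ such that, for all $\theta\in\mathcal G$ and $s>0$,*
$$\liminf_{T\to\infty}-\frac1T\log\mathbb E_\theta R_T^s\le F_\omega(\theta,s).$$
*If the sampling rule is efficient, $\omega$ can be chosen optimal.*

*(b) If the sampling rule is efficient and Assumption 2.2 holds, then for all $\theta\in\mathcal G$ and $s,r>0$,*
$$\limsup_{T\to\infty}-\frac1T\log\mathbb E_\theta R_T^s\le F(\theta,s),\qquad \limsup_{T\to\infty}-\frac1T\log\mathbb P_\theta(\rho_T\ge e^{-rT})\le E(\theta,r).$$

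### 4.2 Upper Bound

**Theorem 4.2.** *For every design map $\omega$, the procedure GFT($\omega$) is valid. For all $\theta\in\mathcal G$ and $s>0$,*
$$\mathbb E_\theta R_T^s\le\exp\big(-TF_\omega(\theta,s)+O(T^{2/3}\log T)\big).$$
*If $\omega$ is optimal, its sampling rule is efficient.*

The map $\omega$ need not be continuous, the parameters need not be bounded, and the algorithm does not know $s$. Together, the two theorems show that a family of moment exponents indexed by $(\theta,s)$ is achievable **if and only if** it lies below some $F_\omega$.

**Corollary 4.3 (a uniformly best efficient procedure).** *Under Assumption 2.2, GFT($\omega^*$) is valid and efficient, and*
$$\lim_{T\to\infty}-\frac1T\log\mathbb E_\theta R_T^s=F(\theta,s)\qquad\text{for all }\theta\in\mathcal G,\ s>0 .$$
*No valid procedure with an efficient sampling rule has a larger exponent at any $(\theta,s)$.*

This follows at once from Theorems 4.1(b) and 4.2. Without Assumption 2.2, every valid efficient procedure is still matched at all $(\theta,s)$, in the sense of Theorem 4.1(a), by GFT with some optimal map.

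The exponent in Theorem 4.2 does not require knowing $T$. Run independent copies with budgets $1,2,\dots$. When $n$ copies are complete, multiply the reports of copies $\lceil\sqrt n\rceil,\dots,n$. Products of independent e-values are e-values, and the resulting doubt is at most the product of the individual doubts. The moment bounds therefore multiply to $\exp(-TF_\omega+o(T))$.

We next turn to the ordinary posterior, which is the quantity studied by Bian and Tan. Call $\theta\in\mathcal G$ *regular* if $\Gamma$ and a version of $\omega^*$ are $C^2$ near $\theta$.

**Theorem 4.4 (posterior error).** *Under Assumption 2.2, almost every instance is regular, and the sampling rule of GFT($\omega^*$) satisfies the following.*

*(a) For every $\theta\in\mathcal G$ and $s>0$,*
$$\liminf_{T\to\infty}-\frac1T\log\mathbb E_\theta\rho_T^s\ge \frac{F(\theta,s)}{1+s}>0.$$

*(b) For every regular $\theta$, there is $s_0>0$ such that*
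$$\lim_{T\to\infty}-\frac1T\log\mathbb E_\theta\rho_T^s=F(\theta,s)\qquad(0<s\le s_0).$$

*(c) If also $\nabla\Gamma(\theta)\ne0$, there is a critical rate $r_0<\Gamma(\theta)$ such that*
$$\lim_{T\to\infty}-\frac1T\log\mathbb P_\theta(\rho_T\ge e^{-rT})=E(\theta,r)\qquad(r_0<r<\Gamma(\theta)).$$

*No efficient rule has a larger exponent in (b) or (c).*

The gradient condition is automatic when $\tau=0$, because $\Gamma$ is then positive and homogeneous of degree two. Shifting the costs reduces every $K$-armed problem to this case.

**Proposition 4.5 (error probability).** *Under Assumption 2.2, $E_0(\theta)>0$ for every $\theta\in\mathcal G$, and GFT($\omega^*$) satisfies*
$$\mathbb P_\theta(\hat z\ne z^*(\theta))\le e^{-TE_0(\theta)/2+o(T)}.$$
*Every efficient rule whose recommendation is consistent on $\mathcal G$ has error exponent at most $E_0(\theta)$.*

The factor two is the one obtained for $K$-armed bandits by Komiyama et al. (2025), and the converse is that of Komiyama et al. (2022) and Li and Wan (2026). The new point here is positivity in the constrained linear model.

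## 5 Proof Sketch of Theorem 4.2

The proof rests on three lemmas. Complete arguments are in the appendix. Put $S=\sum_t|e_t|^2$ and $c=L^2B/(2b^2)=O(T^{-1/3})$.

**Lemma 5.1.** *Let $u_i$ be finitely many instances, and let $a_i$ be real numbers with $a=\sum_ia_i>0$. Put $\bar u=\sum_ia_iu_i/a$. On every sample path,*
$$\sum_ia_i\ell(u_i)\ge\sum_{k=1}^J\sum_ia_iD_{n_k}(q_k,u_i)-a\Big(\frac{b^2}2\|q_1-\bar u\|^2+cS\Big).$$

This lemma replaces the data by the forecasts. Negative coefficients are allowed, which we need for the posterior.

**Lemma 5.2.** *For every $\theta$ and $0\le a<1/2$, we have $\mathbb E_\theta e^{\ell(\theta)+aS}\le(1-2a)^{-T}$. Also, each $q_k$ has a Lebesgue density under $\mathbb P_\theta$.*

Thus the remainder $cS$ is negligible on the exponential scale.

**Lemma 5.3.** *For every $\theta\in\mathcal G$ and $\varepsilon>0$,*
$$\inf\{D_w(q,\theta):q\in\mathcal G,\ \|q-\theta\|\ge\varepsilon,\ w\text{ optimal for }q\}>0.$$

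In words, no distant instance can imitate $\theta$ cheaply under its own optimal design.

Lemma 5.1 with coefficients $1$ and $s$ gives $\ell(\theta)+s\ell(\lambda)\ge TF_\omega(\theta,s)$, up to remainders, for all $\lambda\in\mathrm{Alt}(\theta)$ at once. Hence $R_T^s$ is at most about $e^{\ell(\theta)-TF_\omega}$, and Lemma 5.2 bounds the expectation. For optimal $\omega$, Lemma 5.3 shows that only forecasts near $\theta$ matter as $s\to0$. This yields efficiency.

## 6 Examples

In both examples, $\mathcal X=\mathcal Z$ is the standard basis and $\tau=0$.

### 6.1 Beating the Static Design

Take $K$ arms with distinct rewards and common cost $\Delta>0$. The answer is $\bot$, and $\Gamma=\Delta^2/(2K)$. For $q$ with the same answer, put $u_i=\Delta/q_i^{\rm c}$. Then $\omega^*_i(q)=u_i^2/\|u\|^2$. It is best to take $q^{\rm r}=\theta^{\rm r}$, and then
$$D_{\omega^*(q)}(q,\theta)+s\Gamma(q)=\frac{\Delta^2}2\cdot\frac{\|u-\mathbf 1\|^2+s}{\|u\|^2}.$$
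The minimizer is $u=(1+s/K)\mathbf 1$. Therefore
$$F(\theta,s)=\min\Big\{\frac{s\Gamma}{1+s/K},\,E_0(\theta)\Big\},\qquad E(\theta,r)=K(\sqrt\Gamma-\sqrt r)^2\ \text{ for $r$ slightly below }\Gamma .$$
The constant map $\omega\equiv\omega^*(\theta)$ gives only $F_\omega=s\Gamma/(1+s)$, whose Legendre transform is $(\sqrt\Gamma-\sqrt r)^2$. Adaptivity multiplies this tail exponent by $K$.

### 6.2 The Rate $\Gamma$ Is Not the Error Exponent

Take two arms with rewards $(1,0)$ and costs $(-1,-\varepsilon)$. Then $\Gamma(\theta)=1/8$. Obtain $q$ by changing the first reward to $-M$. We have $g_q(w,q)=\frac12w_2\min\{\varepsilon^2,M^2w_1\}$, so $\omega_1^*(q)=\varepsilon^2/M^2$ for large $M$, and $\omega^*$ is continuous at $q$. Hence
$$E_0(\theta)\le\lim_{M\to\infty}\frac{\varepsilon^2(M+1)^2}{2M^2}=\frac{\varepsilon^2}2 .$$
By Proposition 4.5, every consistent algorithm that attains $\Gamma$ has error exponent at most $\varepsilon^2/2$ here. Without the constraint, equal allocation attains $\Gamma$ in both senses for two arms.

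## 7 Conclusion and Future Work

The posterior rate $\Gamma$ is the slope at $s=0$ of a frequentist exponent $F(\theta,s)$. We determined this exponent and gave one procedure that attains it at every tie-free instance and every order. We do not know how far exactness for the ordinary posterior extends beyond $s_0$, or how much of the factor two in Proposition 4.5 is necessary. Extending the method to exponential families through mirror descent is another natural direction.

# Supplementary Material

## A Proof of Theorem 4.1

For each $q$, choose $w_T(q)\in\Delta_{\mathcal X}$ such that $Tw_T(q)$ dominates the expected pull counts under $\mathbb P_q$. The chain rule gives
$$\mathrm{KL}(\mathbb P_q\|\mathbb P_\lambda)\le TD_{w_T(q)}(q,\lambda).$$
We use the Donsker–Varadhan inequality $\mathbb E_PH\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^H$.

Let $\mathcal B\subset\mathcal G$ be a closed ball with answer $z\ne z^*(\theta)$. By validity, there is a constant $C$ such that for each $T$ some $\lambda\in\mathcal B$ has $\mathbb E_\lambda[1/p_T(z)]\le C$. Take $H=(-\log R_T)_+$, for which $e^H\le1+1/p_T(z)$. Then
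$$\mathbb E_q(-\log R_T)_+\le T\sup_{\lambda\in\mathcal B}D_{w_T(q)}(q,\lambda)+\log(1+C).$$
Consider any subsequence along which $w_T(q)\to w$. Shrinking $\mathcal B$ and optimizing its center gives, along this subsequence,
$$\limsup\frac1T\,\mathbb E_q(-\log R_T)_+\le g_\theta(w,q).\tag{1}$$
A second application, with $H=s\log R_T$ and $P'=\mathbb P_\theta$, gives along the same subsequence
$$\limsup-\frac1T\log\mathbb E_\theta R_T^s\le D_w(q,\theta)+s\,g_\theta(w,q).\tag{2}$$

**Part (a).** By diagonalization, choose one subsequence along which $w_T(q)\to\bar w(q)$ for all $q$ in a countable dense subset of $\mathcal G$. Let $\mathcal C$ be the closure of the set of pairs $(q,\bar w(q))$. By (2) and continuity of $D$, the liminf in (a) is at most $D_w(q,\theta)+sD_w(q,\lambda)$ for all $(q,w)\in\mathcal C$ and $\lambda\in\mathrm{Alt}(\theta)$.

The closed set $\mathcal C$ has a nonempty compact section over every $q$. Its lexicographically smallest element defines a Borel map $\omega$, which satisfies (a).

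Now suppose the rule is efficient. Apply (1) with $\theta=q\in\mathcal G$ and the posterior as the report. Fatou's lemma gives $\Gamma(q)\le g_q(w,q)$, so every limit point of $w_T(q)$ is optimal for $q$.

Optimality passes to $\mathcal C$. Indeed, suppose $(q_n,w_n)\to(q,w)$, where $q\in\mathcal G$ and $w_n$ is optimal for $q_n$. Then $q_n$ eventually has the same answer as $q$. The function $g_q$ is jointly upper semicontinuous, and continuous in its second argument. So for every design $v$,
$$g_q(v,q)=\lim g_q(v,q_n)\le\limsup g_q(w_n,q_n)\le g_q(w,q).$$

**Part (b).** For almost every $q$, uniqueness forces $w_T(q)\to\omega^*(q)$ along the full sequence. Thus (2) gives the first claim.

Suppose in addition that $\Gamma_\theta(q)<r$, and let $\mathcal E=\{\Pi_T(\mathrm{Alt}(\theta))\ge e^{-rT}\}$. Then $\mathbb P_q(\mathcal E)\to1$. If $q$ and $\theta$ have the same answer, this is efficiency at $q$. Otherwise it follows from $\Pi_T(\mathrm{Alt}(\theta))\ge1-\Pi_T(\mathrm{Alt}(q))$ and $\Gamma(q)>0$. The second claim now follows from the data-processing bound
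$$\mathbb P_q(\mathcal E)\log\frac1{\mathbb P_\theta(\mathcal E)}\le TD_{w_T(q)}(q,\theta)+\log2.\tag{3}$$
∎

## B Proofs of the Lemmas in Section 5

**Proof of Lemma 5.1.** Expanding the squares gives
$$\ell(u)=\sum_kD_{n_k}(q_k,u)+\sum_k\langle G_k,q_k-u\rangle .$$
The second sum is affine in $u$, so its weighted combination equals $a\sum_k\langle G_k,q_k-\bar u\rangle$. The update rule gives
$$\langle G_k,q_k-\bar u\rangle=\frac{b^2}2\big(\|q_{k+1}-\bar u\|^2-\|q_k-\bar u\|^2\big)-\frac{\|G_k\|^2}{2b^2}.$$
The first term telescopes, and Cauchy–Schwarz gives $\sum_k\|G_k\|^2\le L^2BS$. ∎

**Proof of Lemma 5.2.** Let $\mathbb Q$ be the law of the run when observations in batch $k$ are drawn from $\mathcal N(q_k^\top X_t,I_2)$. Then $d\mathbb Q/d\mathbb P_\theta=e^{\ell(\theta)}$. Under $\mathbb Q$, the residuals form an initial segment, of length at most $T$, of an i.i.d. $\mathcal N(0,I_2)$ sequence. Hence $\mathbb E_{\mathbb Q}e^{aS}\le(1-2a)^{-T}$.

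Every arm is pulled in every batch. Given the past, $q_{k+1}$ is therefore a nondegenerate Gaussian. ∎

**Proof of Lemma 5.3.** We first record the explicit form of $g$, as in Bian and Tan (2025, Theorem 4.2). If $z^*(q)=z\ne\bot$, then $\mathrm{Alt}(q)$ is the union of the pieces
$$\{\lambda:\tau-\langle\lambda^{\rm c},z\rangle\le0\},\qquad\{\lambda:\langle\lambda^{\rm r},z-y\rangle\le0,\ \langle\lambda^{\rm c},y\rangle-\tau\le0\}\quad(y\in\mathcal Z\setminus\{z\}).$$
If $z=\bot$, the pieces are $\{\lambda:\langle\lambda^{\rm c},y\rangle-\tau\le0\}$ for $y\in\mathcal Z$.

Each constraint $f(\lambda)\le0$ involves one column of $\lambda$ and one nonzero vector $v$, and $f$ does not vanish on $\mathcal G$. Put $I_w(v)=\min\{u^\top A(w)u:\langle u,v\rangle=1\}$. This is positive exactly when $v$ lies in the span of the support of $w$. Constraints within a piece involve different columns, so
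$$g_q(w,q)=\min_{\text{pieces}}\ \sum_{(f,v)\text{ in the piece}}\tfrac12f(q)_+^2\,I_w(v).\tag{4}$$

In particular, $\Gamma(q)>0$. Also, if the support of $w$ spans a proper subspace $W$, then
$$g_q(w,q)=0.\tag{5}$$
To see this, choose $y\in\mathcal Z\setminus W$. If $z=\bot$ or $z\in W$, the piece of $y$ has value zero. Otherwise the first piece does.

Suppose now that the lemma fails along a sequence $(q_n,w_n)$. Passing to a subsequence, assume that the $q_n$ share an answer and that $w_n\to w$. Let $\mathcal S$ be the support of $w$ and $W$ its span. Since $D_{w_n}(q_n,\theta)\to0$, we have $(q_n-\theta)^\top v\to0$ for all $v\in W$. Since $\|q_n-\theta\|\ge\varepsilon$, the subspace $W$ is proper.

*Step 1: $\Gamma(q_n)\to0$.* If the common answer differs from $z^*(\theta)$, then $\Gamma(q_n)\le D_{w_n}(q_n,\theta)$. Otherwise, the triangle inequality gives
$$\sqrt{\Gamma(q_n)}\le\sqrt{g_\theta(w_n,\theta)}+\sqrt{D_{w_n}(q_n,\theta)}.$$
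The first term tends to zero by upper semicontinuity and (5).

*Step 2: a better design.* Obtain $w_n'$ from $w_n$ by halving the weights on $\mathcal S$ and doubling the others. The mass $\delta_n$ of $w_n$ outside $\mathcal S$ tends to zero. So for large $n$, $w_n'$ has mass at most one and $w_n'\ge w/4$. We claim that for each $v\notin W$ and all large $n$,
$$I_{w_n'}(v)\ge\tfrac32I_{w_n}(v).\tag{6}$$
Write $I'=I_{w_n'}(v)$. Testing with a fixed $u\in W^\perp$ gives $I'=O(\delta_n)$. Let $u=u_W+u_\perp$ attain $I'$, decomposed along $W$ and $W^\perp$. The weights on $\mathcal S$ give $\|u_W\|^2=O(I')$, so $\langle u_\perp,v\rangle\to1$. Only arms outside $\mathcal S$ contribute to $u_\perp^\top A(w_n)u_\perp$. Therefore
$$\sqrt{u_\perp^\top A(w_n)u_\perp}\le\sqrt{I'/2}+L\sqrt{\delta_n}\,\|u_W\|\le(2^{-1/2}+o(1))\sqrt{I'}.$$
Thus $I_{w_n}(v)\le(\frac12+o(1))I'$, which proves (6).

*Step 3: contradiction.* Consider a term of (4) with $v\in W$. It has $f(q_n)\to f(\theta)\ne0$. So it either vanishes for large $n$, or stays above a positive constant under $w_n'$. Every other term grows by a factor of at least $3/2$ when $w_n$ is replaced by $w_n'$. Hence, for some $c_0>0$ and all large $n$,
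$$g_{q_n}(w_n',q_n)\ge\min\{c_0,\tfrac32\Gamma(q_n)\}>\Gamma(q_n).$$
This is impossible because $w_n'$ has mass at most one. ∎

## C Proof of Theorem 4.2

**Validity.** If $\lambda\in\mathcal G$ has answer $z$, then $1/p_T(z)\le e^{\ell(\lambda)}$. Apply Lemma 5.2 with $a=0$.

**Moments of the doubt.** By Lemma 5.2, the forecasts almost surely avoid the exceptional null set in the definition of $F_\omega(\theta,s)$. We have $n_{k,x}\ge b\,\omega_x(q_k)+m$ and
$$\|q-\theta\|^2+s\|q-\lambda\|^2\ge\frac s{1+s}\|\lambda-\theta\|^2.$$
Hence, for all $\lambda\in\mathrm{Alt}(\theta)$,
$$D_{n_k}(q_k,\theta)+sD_{n_k}(q_k,\lambda)\ge bF_\omega(\theta,s)+\frac{m\kappa s}{2(1+s)}\|\lambda-\theta\|^2 .$$
For $\bar u=(\theta+s\lambda)/(1+s)$,
$$(1+s)\frac{b^2}2\|q_1-\bar u\|^2\le(1+s)b^2(1+\|\theta\|)^2+\frac{b^2s^2}{1+s}\|\lambda-\theta\|^2 .$$
For large $T$ we have $Jm\kappa\ge2sb^2$, so the terms in $\|\lambda-\theta\|^2$ have a nonnegative net coefficient. Lemma 5.1 then gives, simultaneously for all $\lambda\in\mathrm{Alt}(\theta)$,
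$$\ell(\theta)+s\ell(\lambda)\ge JbF_\omega(\theta,s)-(1+s)\big(b^2(1+\|\theta\|)^2+cS\big).$$
Since $R_T\le|\mathcal A|\sup_{\lambda\in\mathrm{Alt}(\theta)}e^{-\ell(\lambda)}$, Lemma 5.2 yields, for large $T$,
$$\mathbb E_\theta R_T^s\le|\mathcal A|^s\,e^{-JbF_\omega(\theta,s)+(1+s)b^2(1+\|\theta\|)^2}\big(1-2(1+s)c\big)^{-T}.$$
This is the stated bound.

**Moments of the posterior error.** We show that for every fixed instance $\mu$ and every $0<s<1$,
$$\liminf-\frac1T\log\mathbb E_\theta\rho_T^s\ge\tilde F:=\operatorname*{ess\,inf}_q\big\{D_{\omega(q)}(q,\theta)+s\,g_\theta(\omega(q),q)-sD_{\omega(q)}(q,\mu)\big\}.\tag{7}$$

The posterior is proportional to $e^{-\ell}\,d\Pi_0$. The function $\ell$ is quadratic with Hessian at most $TL^2I$, so its average over the ball of radius $T^{-1/2}$ about $\mu$ is at most $\ell(\mu)+L^2/2$. By Jensen's inequality, $\int e^{-\ell}d\Pi_0\ge c_\mu T^{-d}e^{-\ell(\mu)}$ for a constant $c_\mu>0$. Hence
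$$\rho_T\le c_\mu^{-1}T^d\sup_{\lambda\in\mathrm{Alt}(\theta)}e^{\ell(\mu)-\ell(\lambda)}.\tag{8}$$

Because $s<1$, Young's inequality gives $s|(q-\mu)^\top x|^2\le\frac{1+s}2|(q-\theta)^\top x|^2+C$. Consequently,
$$|(q-\theta)^\top x|^2+s|(q-\lambda)^\top x|^2-s|(q-\mu)^\top x|^2\ge c_1|(\lambda-\theta)^\top x|^2-C,$$
where $c_1>0$ and $C$ do not depend on $q$, $\lambda$ or $x$. In particular, $\tilde F$ is finite.

Since $n_{k,x}-b\,\omega_x(q_k)\in[m,m+1]$, almost surely, for all $\lambda\in\mathrm{Alt}(\theta)$,
$$D_{n_k}(q_k,\theta)+sD_{n_k}(q_k,\lambda)-sD_{n_k}(q_k,\mu)\ge b\tilde F+\tfrac12m\kappa c_1\|\lambda-\theta\|^2-CN(m+1).$$
Apply Lemma 5.1 with coefficients $1,s,-s$. Here $a=1$ and $\bar u=\theta+s(\lambda-\mu)$, so
$$\tfrac12b^2\|q_1-\bar u\|^2\le b^2\|\lambda-\theta\|^2+O(b^2).$$
As $Jm/b^2\to\infty$, for large $T$ and uniformly in $\lambda\in\mathrm{Alt}(\theta)$,
$$\ell(\theta)+s\ell(\lambda)-s\ell(\mu)\ge Jb\tilde F-cS-O(T^{2/3}\log T).$$
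Together with (8) and Lemma 5.2, this proves (7).

For arbitrary $s>0$, use $\rho_T^s\le\rho_T^{s/(1+s)}$ and apply (7) at order $s/(1+s)$ with $\mu=\theta$. This gives
$$\liminf-\frac1T\log\mathbb E_\theta\rho_T^s\ge\frac{F_\omega(\theta,s)}{1+s}.\tag{9}$$

**Efficiency.** Let $\omega$ be optimal, and let $0<r<r'<\Gamma(\theta)$. The functions $\sqrt{g_\theta(w,\cdot)}$ are uniformly Lipschitz, so $\Gamma$ is continuous at $\theta$. Hence $g_\theta(\omega(q),q)=\Gamma(q)\ge r'$ near $\theta$. Elsewhere, Lemma 5.3 bounds $D_{\omega(q)}(q,\theta)$ below by some $c_2>0$. Thus
$$F_\omega(\theta,s)\ge\min\{c_2,sr'\}.\tag{10}$$
For small $s$, this exceeds $(1+s)sr$. By (9) and Markov's inequality, $\mathbb P_\theta(\rho_T\ge e^{-rT})\to0$.

So $U_T=-T^{-1}\log\rho_T\ge0$ satisfies $\mathbb E_\theta(\Gamma(\theta)-U_T)_+\to0$. By (1) with $q=\theta$, we also have $\limsup\mathbb E_\theta U_T\le\Gamma(\theta)$. Therefore $U_T\to\Gamma(\theta)$ in $L^1$, and hence in probability. ∎

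## D Proofs of Theorem 4.4 and Proposition 4.5

**Almost every instance is regular.** By the Tarski–Seidenberg theorem, $\Gamma$ and the relation "$w$ is optimal for $q\in\mathcal G$" are semialgebraic. We use two standard facts (van den Dries, 1998, Chapters 6 and 7). A semialgebraic relation with nonempty sections has a semialgebraic selection. A semialgebraic function on an open set is $C^2$ on an open subset of full measure. Together these give the claim.

**Part (a)** follows from (9) and (10).

**Part (b).** Let $\theta$ be regular. Put $\varphi(q)=D_{\omega^*(q)}(q,\theta)$ and $f_s=\varphi+s\Gamma$. The Hessian of $\varphi$ at $\theta$ is $I_2\otimes A(\omega^*(\theta))$, which is positive definite by (5). So there are $\alpha>0$ and a closed ball $\mathcal B\subset\mathcal G$ about $\theta$, of radius at most one, on which $f_s$ is $\alpha$-strongly convex for all small $s\ge0$.

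By Lemma 5.3, there is $c_3>0$ such that $\varphi\ge c_3$ at all tie-free points outside the interior of $\mathcal B$. For small $s$ we have $f_s(\theta)=s\Gamma(\theta)<c_3$. The unique minimizer $q_s$ of $f_s$ on $\mathcal B$ is therefore interior, and
$$F(\theta,s)=f_s(q_s)\le s\Gamma(\theta).$$

Apply (7) with $\mu=q_s$. For $q\in\mathcal B$, the expression in braces is at least
$$f_s(q_s)+\tfrac12(\alpha-sL^2)\|q-q_s\|^2 .$$
For tie-free $q\notin\mathcal B$, we have $D_{\omega^*(q)}(q,q_s)\le2\varphi(q)+L^2$, so the expression is at least $(1-2s)c_3-sL^2$. Both bounds are at least $F(\theta,s)$ for all $s\le s_0$, if $s_0$ is small enough. Thus the exponent is at least $F(\theta,s)$. Theorem 4.1(b) gives the reverse inequality for every efficient rule, including this one.

**Part (c).** Choose $\mathcal B$ small enough that $\nabla\Gamma\ne0$ on it. By uniqueness, $q_s$ is continuous on $[0,s_0]$, and $q_0=\theta$.

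For $s>0$, we have $\nabla f_s(\theta)=s\nabla\Gamma(\theta)\ne0$. Hence $f_s(q_s)<s\Gamma(\theta)$, and so $\Gamma(q_s)<\Gamma(\theta)$. Put $r_0=\Gamma(q_{s_0})$. By the intermediate value theorem, every $r\in(r_0,\Gamma(\theta))$ equals $\Gamma(q_s)$ for some $s\in(0,s_0)$.

By part (b) and Markov's inequality, the tail exponent at $r$ is at least $F(\theta,s)-sr=\varphi(q_s)$. Since $\nabla\Gamma(q_s)\ne0$, every neighborhood of $q_s$ contains a nonempty open set on which $\Gamma<r$. Hence $\varphi(q_s)\ge E(\theta,r)$. Theorem 4.1(b) again gives the reverse inequality. ∎

**Proof of Proposition 4.5.** Instances with another answer stay a positive distance from $\theta$, so Lemma 5.3 gives $E_0(\theta)>0$.

If $\hat z\ne z^*(\theta)$, at least half of the forecasts have a wrong answer. On this event, Lemma 5.1 with the single point $\theta$ gives, almost surely,
$$\ell(\theta)+cS\ge\tfrac12JbE_0(\theta)-O(b^2).$$
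Markov's inequality and Lemma 5.2 give the error bound. For the converse, apply (3) to the event $\{\hat z\ne z^*(\theta)\}$, for each $q\in\mathcal G$ with another answer and a unique optimal design. ∎

## E Uniqueness of Optimal Designs

For $q\in\mathcal G$, the optimal designs are the normalized minimizers of $\sum_xn_x$ over the closed convex set $\mathcal N_q=\{n\ge0:g_q(n,q)\ge1\}$.

**Almost every training set.** Replace each $x$ by $a_xx$, with $a_x>0$. The problem becomes that of minimizing $\sum_xa_x^{-2}n_x$ over the same set $\mathcal N_q$. Its value is a finite concave function of the prices $(a_x^{-2})$, and every minimizer is a supergradient. Concave functions are differentiable almost everywhere, so the minimizer is unique for almost every $(a_x)$.

The set of pairs $(\mathcal X,q)$ where uniqueness fails is semialgebraic, hence measurable. Fubini's theorem in polar coordinates now gives Assumption 2.2 for almost every $\mathcal X$.

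**$K$-armed bandits.** If the answer is $\bot$, the constraints defining $\mathcal N_q$ are separate lower bounds on the coordinates, so the minimizer is unique.

Otherwise, write $t$ for the weight of the best feasible arm. By (4), the constraints are $t\ge t_0>0$ and, for every other arm $y$,
$$\alpha_yn_y+\beta_y\frac{n_yt}{n_y+t}\ge1,$$
where $\alpha_y,\beta_y\ge0$ are not both zero. The least feasible $n_y$ is a function $\psi_y(t)$. By the implicit function theorem, $\psi_y$ is real analytic on the open half-line where it is finite.

Every minimizer has $n_y=\psi_y(t)$, and the minimizers form a convex set. Two distinct minimizers would make $t+\sum_y\psi_y(t)$ constant on an interval, and therefore on a half-line. This is impossible, because that function is at least $t$. ∎
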